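\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dsm}{\E[\mathcal{L}_{\mathrm{DSM}}]}
\newcommand{\ism}{\E[\mathcal{L}_{\mathrm{ISM}}]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Intrinsic Dimension Bound\\for Denoising Score Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The training loss of a denoising model carries information about the local intrinsic dimension (LID) of its data. Yeats et al.\ showed that, at high resolution, the denoising score matching loss is at least the LID plus a term for the thickness of the data manifold. Their argument treats the manifold as flat and the density as constant. It then applies an entropy power bound to the tangent directions and Gaussian estimation theory to the normal directions.

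We prove the bound by integrating by parts and expanding one square. The proof needs no entropy, no optimal denoiser and no local approximation, and it runs directly on the curved manifold. It also gives an explicit formula for the error that the high-resolution assumption neglects. Elementary examples show that this error cannot be dropped at a positive noise level.
\end{abstract}

\section{Introduction}

Data in $\R^n$ often concentrate near a manifold of much smaller dimension $d$, called the local intrinsic dimension (LID). Diffusion models are sensitive to this structure, and several methods recover $d$ from a trained score network \cite{stanczuk,kamkari}.

Yeats et al.~\cite{yeats} proposed reading $d$ off the denoising score matching (DSM) loss itself. Their main theorem, the DSM Loss Lower Bound, concerns data of thickness $\hat\sigma$ and a noise level $\sigma$ far below the length scales of curvature and density variation. It states that every score model satisfies
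\begin{equation}\label{eq:target}
\dsm\;\ge\;D:=d+(n-d)\,\frac{\hat\sigma^2}{\sigma^2+\hat\sigma^2}.
\end{equation}
The hypotheses are written with ``$\ll$'', and the conclusion must accordingly be read up to an error that vanishes at high resolution. Without such an error, \eqref{eq:target} can fail at every $\sigma>0$, even on a flat manifold (Appendix~\ref{sec:ex_linear}).

This note makes the following contributions:
\begin{itemize}
\item We derive the bound from a single explicit random vector that is orthogonal to every function of the noisy sample. The same few lines cover tangent and normal directions, curvature, nonconstant density and thickness.
\item We obtain the error explicitly at every noise level. We deduce \eqref{eq:target} in the high-resolution limit for every smooth manifold, continuous density and thickness.
\item We show by examples that each of the three terms in the error is needed.
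\end{itemize}

\section{Background and Related Work}

\paragraph{Score Matching and LID} Implicit score matching is due to Hyv\"arinen \cite{hyvarinen}, and its denoising form to Vincent \cite{vincent}. Score-based LID estimators include the normal bundle method \cite{stanczuk} and FLIPD \cite{kamkari}, which Leung et al.~\cite{leung} justified on curved manifolds. The bound \eqref{eq:target} and its interpretation through tangent and normal noise belong to Yeats et al.~\cite{yeats}. Theirs is the only earlier argument we know for the statement with thickness.

\paragraph{Denoising at Small Noise} The small-noise limit of the optimal loss is the MMSE dimension of Wu and Verd\'u \cite{wu}. Raju and Zhang \cite{raju} relate the DSM loss floor to information dimension. Gu et al.~\cite{gu} split the Fisher information of noised data exactly on flat supports, and note that a global version on curved supports requires more analysis. For compact manifolds without thickness, Butler and Levit \cite{butler} expand a Bayes risk to second order, also using integration by parts. Rawal \cite{rawal} uses tubular coordinates and a Stein identity to obtain a risk floor $d/\sigma^2+O(1)$ for the unscaled tangent target, among predictors that see only the nearest point on the manifold.

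\paragraph{Bayesian Lower Bounds} Our method is classical. Testing an estimation error against the score of the posterior is the idea behind the van Trees inequality \cite{vantrees,gill}. Weinstein and Weiss \cite{weinstein} allow any test function of conditional mean zero, and Jupp \cite{jupp} gives a van Trees inequality on manifolds. Blachman's proof of the Fisher information inequality \cite{blachman} is closely related. We borrow the idea but invoke none of these results. What we supply is a test vector whose moments produce $D$.

\section{Integration by Parts as a LID Bound}

Let $\M\subset\R^n$ be a smooth embedded $d$-dimensional manifold, and let $z$ have density $p$ with respect to its volume measure. Write $P$ and $N=I-P$ for the orthogonal projections onto the tangent and normal spaces at $z$. Let $\xi,\epsilon\sim\mathcal N(0,I_n)$, with $z,\xi,\epsilon$ independent. For $\hat\sigma\ge0$ and $\sigma>0$, the data point and its noisy version are
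\[
x=z+\hat\sigma S\xi,\qquad \xt=x+\sigma\epsilon .
\]
Thickness is described in \cite{yeats} both as Gaussian pre-smoothing, which is $S=I$, and as Gaussian spread in the normal space, which is $S=N$. We treat both together. A model is any measurable map $\epsilon_\theta=-\sigma s_\theta:\R^n\to\R^n$, and its loss is
\[
\dsm=\E\|\epsilon-\epsilon_\theta(\xt)\|^2 .
\]
Below, $\nabla$ differentiates along $\M$, $H$ is the mean curvature vector, and $\kappa$ is the largest absolute principal curvature at $z$.

\begin{definition}[High-Resolution Assumption]
The assumption of \cite{yeats} holds \emph{with tolerance $\eta$} if $\sigma\kappa\le\eta$ and $\sigma\|\nabla\log p\|\le\eta$ almost surely.
\end{definition}

\begin{theorem}[DSM Loss Lower Bound]\label{thm:main}
Suppose that $\M$ has no boundary, and that $p$ is $C^1$ with support closed in $\R^n$. For all $\sigma>0$ and $\hat\sigma\ge0$, every model satisfies (proof in Appendix~\ref{sec:main_proof}):
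\begin{equation}\label{eq:main}
\dsm\;\ge\;d+(n-d)\,\frac{\hat\sigma^2}{\sigma^2+\hat\sigma^2}-\delta,
\qquad
\delta:=\E\bigl[\sigma^2\|\nabla\log p\|^2+\sigma^2\|H\|^2+\hat\sigma^2\|\nabla S\|^2\bigr].
\end{equation}
\end{theorem}

The error $\delta$ consists only of density variation and curvature, the two effects that \cite{yeats} sets to zero. Setting them to zero in \eqref{eq:main} gives \eqref{eq:target} exactly. At tolerance $\eta$, pre-smoothed data have $\delta\le(1+d^2)\eta^2$, whatever the thickness and the ambient dimension. For $S=N$ there is a further term of at most $2d^2\hat\sigma^2\,\E\kappa^2$, which is also $O(\eta^2)$ when $\hat\sigma=O(\sigma)$.

A bound that is uniform over manifolds needs this further term (Appendix~\ref{sec:ex_curve}). On a fixed manifold it can be removed in the limit, along with the side conditions of the theorem.

\begin{corollary}[High-Resolution Limit]\label{cor:limit}
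Fix any smooth embedded $\M$, with or without boundary, any continuous density $p$, and either choice of $S$. Let $\sigma\to0$, with $\hat\sigma$ fixed or varying in a bounded set. Then, uniformly over models (proof in Appendix~\ref{sec:limit_proof}):
\[
\dsm\;\ge\;d+(n-d)\,\frac{\hat\sigma^2}{\sigma^2+\hat\sigma^2}-o(1).
\]
\end{corollary}

\begin{remark}[Stratified Manifolds]
The loss of a fixed model is linear in the data distribution. For a mixture of manifolds with weights $\pi_j$, Theorem~\ref{thm:main} therefore gives the lower bound $\sum_j\pi_j(D_j-\delta_j)$. The components may intersect and may differ in dimension and thickness.
\end{remark}

\subsection{Connection with the Original Proof}

The argument in \cite{yeats} has three ingredients. It replaces the data by a flat model of constant density, without estimating the error. It bounds each tangent error by a conditional entropy power. Finally, it identifies the optimal predictor in each normal direction and evaluates its risk by the Gaussian minimum mean squared error formula.

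Our proof replaces all three by one vector,
\begin{equation}\label{eq:w}
w:=P\epsilon+cN(\hat\sigma\epsilon-\sigma\xi)
+\sigma(\nabla\log p+H)
+\hat\sigma\sum_{i=1}^d\langle\epsilon,(\partial_iS)\xi\rangle\,e_i,
\qquad c:=\frac{\hat\sigma}{\sigma^2+\hat\sigma^2},
\end{equation}
where $e_1,\dots,e_d$ is an orthonormal tangent basis and $\partial_i$ is the derivative along $e_i$. In the flat model only the first two terms remain, and they are the part of the noise that the observation does not reveal. Integration by parts gives $\E[w\mid\xt]=0$, and expanding a square then gives the exact identity
\begin{equation}\label{eq:identity}
\dsm=D-\delta+\E\|\epsilon-\epsilon_\theta(\xt)-w\|^2 .
\end{equation}
So the theorem says that a square is nonnegative. All the geometry is evaluated at $z$, and the noisy point is never projected back to $\M$. For this reason the proof also avoids the tubular neighborhoods, Taylor remainders and tail estimates of a small-noise expansion.

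\subsection{Connection with Implicit Score Matching}

Let $\mathcal L_{\mathrm{ISM}}=\sigma^2\operatorname{div}s_\theta(\xt)+\frac{\sigma^2}{2}\|s_\theta(\xt)\|^2$, with the divergence taken in $\R^n$. For Lipschitz $s_\theta$, Gaussian integration by parts gives $\E\langle\epsilon,s_\theta(\xt)\rangle=\sigma\,\E\operatorname{div}s_\theta(\xt)$. Hence $\dsm=n+2\,\ism$, and Theorem~\ref{thm:main} becomes
\[
\ism\;\ge\;-\frac{n-d}{2}\cdot\frac{\sigma^2}{\sigma^2+\hat\sigma^2}-\frac\delta2 .
\]
This recovers the implicit score matching bound of \cite{yeats}, with the leading term improved by a factor of two.

\section{Discussion}

\paragraph{The Meaning of High Resolution} Theorem~\ref{thm:main} involves only mean squares of the curvature and the score, so neither has to be bounded pointwise. It also shows how dimension enters. To keep the mean curvature term below one unit of dimension it suffices that $\sigma\kappa\le1/d$, and the sphere in Appendix~\ref{sec:ex_linear} shows that this scale is correct.

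\paragraph{Limitations} Like the original theorem, ours bounds the population loss. It does not bound the loss at an individual point or on a finite training set. We do not address the pointwise tightness corollary or the experiments of \cite{yeats}.

\section{Conclusion}

The LID lower bound on the denoising loss follows from two elementary facts: a derivative integrates to zero, and a square is nonnegative. Applying them on the manifold itself removes the entropy and estimation-theoretic steps of the original argument and makes its high-resolution error explicit.

\appendix

\section{Proofs}

\begin{definition}[Geometric Notation]
Let $\II$ be the second fundamental form of $\M$.
\begin{itemize}
\item $\kappa$ is the maximum of $\|\II(e,e')\|$ over unit tangent vectors $e,e'$ at $z$.
\item $H=\sum_i\II(e_i,e_i)$, so $\|H\|\le d\kappa$.
\item $\|\nabla S\|^2=\sum_i\|\partial_iS\|_F^2$. This is $0$ for $S=I$. For $S=N$ it is $2\sum_{i,j}\|\II(e_i,e_j)\|^2\le2d^2\kappa^2$, because $\partial_iN$ is symmetric, sends $e_j$ to $-\II(e_i,e_j)$, and sends normal vectors to tangent vectors.
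\end{itemize}
\end{definition}

Integration by parts on a manifold without boundary takes the form
\begin{equation}\label{eq:ibp}
\int_\M(\nabla u+uH)=0 .
\end{equation}
For compactly supported $u\in C^1(\M)$ this is the divergence theorem, since $\operatorname{div}_\M(uPa)=\langle\nabla u+uH,a\rangle$ for each constant vector $a$. It extends to any $C^1$ function with support closed in $\R^n$ for which $u$, $\nabla u$ and $uH$ are integrable: apply it to $\chi(z/k)u(z)$, with $\chi$ a smooth bump equal to $1$ near the origin, and let $k\to\infty$.

\subsection{Proof of Theorem~\ref{thm:main}: DSM Loss Lower Bound}\label{sec:main_proof}

\begin{proof}
We may assume that $\delta$ and the loss are finite. Then $\epsilon_\theta(\xt)$ and the four terms of $w$ in \eqref{eq:w} are square integrable.

\medskip\noindent\textbf{1. Integrate by Parts:}\\
Given $\xt=y$, we have $\epsilon=(y-z-\hat\sigma S\xi)/\sigma$, and $(z,\xi)$ has density proportional to
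\[
u(z,\xi)=p(z)\,e^{-(\|\xi\|^2+\|\epsilon\|^2)/2}.
\]
By the chain rule and $NS=N$,
\[
uw=\sigma(\nabla_zu+uH)+\sigma cN\,\nabla_\xi u .
\]
The first term integrates to zero over $z$ by \eqref{eq:ibp}, and the second integrates to zero over $\xi$.\footnote{Both $u$ and $\|\epsilon\|u$ are at most $p(z)e^{-\|\xi\|^2/2}$. Together with $\delta<\infty$, this gives the integrability needed for \eqref{eq:ibp} and for Fubini's theorem. Where $p=0$ we also have $\nabla p=0$, so those points contribute nothing.} Hence $\E[w\mid\xt]=0$, and so $\E\langle\epsilon_\theta(\xt),w\rangle=0$.

\medskip\noindent\textbf{2. Expand the Square:}\\
The four terms of $w$ are orthogonal in $L^2$. Indeed, the second is normal while the first and fourth are tangent, and each remaining inner product changes sign when we negate either $\xi$ or $(\epsilon,\xi)$. Since also $\nabla\log p\perp H$, averaging over $(\epsilon,\xi)$ and then over $z$ gives
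\[
\E\|w\|^2=d+c^2(\sigma^2+\hat\sigma^2)(n-d)+\delta=D+\delta,
\qquad
\E\langle\epsilon,w\rangle=d+c\hat\sigma(n-d)=D .
\]
Therefore
\[
0\le\E\|\epsilon-\epsilon_\theta(\xt)-w\|^2=\dsm-2D+(D+\delta),
\]
which proves \eqref{eq:identity} and \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:limit}: High-Resolution Limit}\label{sec:limit_proof}

\begin{proof}
The squared error is nonnegative, so discarding part of the data distribution can only lower its integral. Passing to subsequences, we may assume that $\hat\sigma\to h\ge0$.

\medskip\noindent\textbf{1. The Case $S=I$ or $h=0$:}\\
As $p$ is continuous, there is a smooth $\psi$, compactly supported in the interior of $\M$, with $\psi^2\le p$ and $m:=\int\psi^2$ as close to $1$ as we wish. The density $q=\psi^2/m$ has $\int q\|\nabla\log q\|^2\le\frac4m\int\|\nabla\psi\|^2<\infty$, and the curvature is bounded on its support. Its error term $\delta_q$ thus tends to $0$. Theorem~\ref{thm:main} for $q$ gives
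\[
\dsm\ge m(D-\delta_q)\ge D-(1-m)n-o(1).
\]
Now let $m\to1$.

\medskip\noindent\textbf{2. The Case $S=N$ and $h>0$:}\\
Here the data are full-dimensional, and we show that the loss is at least $n-o(1)$. This suffices because $n\ge D$. Discard the boundary of $\M$, which is a null set, and first keep $\hat\sigma$ fixed.

We have $x=\Phi(z,v):=z+v$, where $(z,v)$ lies in the normal bundle and has density $p(z)\gamma_{\hat\sigma}(v)$. Here $\gamma_{\hat\sigma}$ is the centered Gaussian density of scale $\hat\sigma$ in dimension $n-d$. For each $z$, the Jacobian determinant of $\Phi$ is a polynomial in $v$ that is nonzero at $v=0$, so it is nonzero almost everywhere. By the inverse function theorem, the bundle is, up to a null set, a countable disjoint union of open sets $U_j$ on which $\Phi$ is a diffeomorphism onto its image.

Conditioned on any $U_j$ of positive probability, $x$ has a continuous density on an open subset of $\R^n$. Case 1, with dimension $n$ and thickness $0$, bounds the conditional loss below by $n-o(1)$, uniformly over models. Fatou's lemma gives the same bound for the average over $j$.

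If $\hat\sigma$ varies, fix $0<h'<h$. Eventually $\gamma_{\hat\sigma}\ge(h'/\hat\sigma)^{n-d}\gamma_{h'}$, so the loss is at least $(h'/h)^{n-d}n-o(1)$. Let $h'\to h$.
\end{proof}

\section{Examples: Each Error Term Is Needed}

These examples explain the form of Theorem~\ref{thm:main}. They play no part in its proof.

\subsection{Density Variation and Mean Curvature}\label{sec:ex_linear}

If the coordinate $x_i$ has mean zero and variance $a^2$, then predicting $\epsilon_i$ by $\sigma\xt_i/(a^2+\sigma^2)$ has mean squared error $a^2/(a^2+\sigma^2)$. We use this linear model twice.

First let $\M=\R^d\times\{0\}$ with $d\ge1$, and let $p$ be centered with covariance $s^2I_d$. The loss is
\[
D-\frac{d\sigma^2}{a^2+\sigma^2}<D,
\]
where $a^2=s^2$ for $S=N$ and $a^2=s^2+\hat\sigma^2$ for $S=I$. The density $p\propto\exp(-\sqrt{1+\|z\|^2})$ satisfies the High-Resolution Assumption with tolerance $\sigma$. So no positive tolerance yields \eqref{eq:target} without an error. For Gaussian $p$ we have $\delta=d\sigma^2/s^2$, and the ratio of the deficit to $\delta$ tends to $1$ as $s\to\infty$.

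Next let $p$ be uniform on the unit sphere, with $n=d+1$ and $\hat\sigma=0$. Then $\delta=d^2\sigma^2$ comes from $H$ alone, and the loss is
\[
\frac{n}{1+n\sigma^2}=d-\frac{dn\sigma^2-1}{1+n\sigma^2}.
\]
For $\sigma=d^{-3/4}$ and $d\to\infty$, the ratio of the deficit to $\delta$ again tends to $1$.

\subsection{Normal Thickness on a Curved Manifold}\label{sec:ex_curve}

Fix $0<\hat\sigma\le1$ and take $S=N$. Let $\M=\{(t,\sigma^2\cos(t/\sigma)):t\in\R\}\subset\R^2$, with density $p\propto\exp(-\sqrt{1+t^2})$ in arc length. Then $\kappa\le1$ and $\|\nabla\log p\|\le1$. As $\sigma\to0$, the tolerance tends to $0$ and $D\to2$.

Put $\phi=t/\sigma$, which becomes uniform modulo $2\pi$ in the limit. The unit normal is proportional to $(\sigma\sin\phi,1)$, and the displacement along it is $r\sim\mathcal N(0,\hat\sigma^2)$, independent of $\phi$ and $\epsilon$. With errors measured in $L^2$,
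\[
\xt_1/\sigma=\phi+r\sin\phi+\epsilon_1+o(1),\qquad \xt_2=r+o(1).
\]
Let $g=\xt_2\sin(\xt_1/\sigma)$, so that $\E g^2\le\hat\sigma^2+o(1)$. Gaussian integration by parts gives
\[
\E[\epsilon_1g]=\E[\xt_2\cos(\xt_1/\sigma)]
\;\longrightarrow\;
-\frac{\hat\sigma^2}{2\pi}\int_0^{2\pi}\sin^2\!\phi\;e^{-(1+\hat\sigma^2\sin^2\phi)/2}\,d\phi
\;\le\;-\frac{\hat\sigma^2}{2e}.
\]
The model $\epsilon_\theta(\xt)=(-g/(2e),\,0)$ therefore has loss at most $2-\hat\sigma^2/(4e^2)+o(1)$. The first two terms of $\delta$ vanish in this limit, yet a deficit of order $\hat\sigma^2$ remains, matching the order of the third. This is consistent with Corollary~\ref{cor:limit}, because here the curve changes with $\sigma$.

\end{document}
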